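\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\title{Network-Assisted Estimation of Factor Scores\\ Beyond the $T^{-2}$ Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

In a factor model with $p$ variables, $T$ periods and serially correlated errors, principal components estimate the factor scores with squared error $p^{-1}+T^{-2}$. Yu, He, Zhang and Zhu showed that a highly informative network reduces the second term. We construct a closed-form estimator, free of tuning parameters, whose error is $p^{-1}+(T^3+p\delta^2)^{-1}$ under weaker assumptions than theirs. Here $\delta\ge0$ measures the association between the network and the loadings. Thus $T^{-2}$ becomes $T^{-3}$ even for a useless network, and the second term disappears whenever their bound is of smaller order than that of principal components. For every network, the new rate is minimax optimal under our assumptions. If the errors are Gaussian, an iterated estimator attains $p^{-1}$ without any network, however slowly $T$ diverges.

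\medskip\noindent\textbf{Keywords:} Factor model; Minimax rate; Network structure; Serial correlation; Stein's identity.

\section{Introduction}
Many panels in finance and economics contain a large number of variables observed over a short period. The usual tool for them is the approximate factor model, estimated by principal component analysis (PCA) \cite{BN,Bai}. The squared error of the estimated scores is $O_p(p^{-1}+T^{-2})$. The first term would remain if the loadings were known. The second is a bias caused by serial correlation and heteroskedasticity of the errors, and it dominates once $p\gg T^2$.

Several methods avoid this bias by using more structure. If the errors are serially uncorrelated, one can use factor analysis for short panels \cite{FGS} or heteroskedastic PCA \cite{ZCW}. If covariates or weights correlated with the loadings are available, one can use projected PCA \cite{FLW} or diversified projections \cite{FL}. The closest work to ours is that of Yu, He, Zhang and Zhu \cite{YHZZ}, who leave the form of the serial covariance unrestricted and observe a network on the variables. For a penalty matrix $D$ built from the network Laplacian, their Theorem 4.1 gives
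\begin{equation}\label{old}
\frac1T\|\hat F_D-FH\|_F^2=O_p\Big(\frac1p+\frac{\tr(D^{-2})}{pT^2}\Big),
\end{equation}
provided that the factors stay strong after shrinkage by $D^{-1}$. We know of no published rate that is better in this setting. The bound is of smaller order than that of PCA only if $\tr(D^{-2})=o(p)$, which requires a fixed share of the loadings to lie along $o(p)$ Laplacian eigenvectors.

This paper makes three contributions. First, we attain the rate $p^{-1}+(T^3+p\delta^2)^{-1}$ without tuning. Under the assumptions of \cite{YHZZ}, one estimator therefore satisfies \eqref{old} with $T^3$ in place of $T^2$ for every admissible $D$, and with no second term if $\tr(D^{-2})=o(p)$. Second, we prove a matching lower bound for every network, over an error class that contains theirs. Third, for Gaussian errors we attain $p^{-1}$ with no network and no restriction on the relative size of $p$ and $T$.

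Several ingredients come from earlier work. That non-Gaussian latent variables identify a linear model with unknown error covariance goes back to Reiers{\o}l \cite{Rei}; see also \cite{BR,BM}. Features corrected by their average derivative are the basis of FastICA \cite{Hyv} and non-Gaussian component analysis \cite{NGCA}. Our iteration is a variant of these algorithms, and our use of a kernel follows kernel Stein discrepancies \cite{LLJ}. Taylor corrections for small measurement errors are developed in \cite{EZ}. Choosing a quadratic statistic in which the noise has mean zero is the idea behind autocovariance methods \cite{LYB} and identification through heteroskedasticity \cite{Rig}. What is new here is the estimator for unknown two-way dependence, the three rate results, and the construction behind the lower bound.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\lambda_k$ and $\sigma_k$ for the $k$-th largest eigenvalue and singular value. For a matrix $A$ with rows $a_j$, let $\|A\|_4=(\sum_j\|a_j\|^4)^{1/4}$. A matrix whose rows belong to a Hilbert space is treated as an operator on that space; then $\|\cdot\|_F$ is the Hilbert--Schmidt norm and $\top$ is the adjoint. The positive constants $c,C$ may change from line to line.

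Section \ref{sec2} sets up the model and Section \ref{sec3} defines the estimators. Section \ref{sec4} states the results and Section \ref{sec5} discusses their limits. All proofs are in the Appendix.

\section{Model Setting}\label{sec2}
\subsection{Preliminary}
We observe the $T\times p$ matrix
\[
X=FB^\top+E,\qquad F^\top F=TI_r,
\]
where $B$ has rows $b_j\in\R^r$ and $E$ has columns $e_j\in\R^T$. The errors satisfy $\E(e_{ti}e_{sj})=(\Sigma_1)_{ts}(\Sigma_2)_{ij}$ with $\Sigma_1,\Sigma_2$ unknown. Put $P_F=FF^\top/T$ and $Q=I_T-P_F$. All estimators are normalized by $\hat F^\top\hat F=TI_r$. With $H=F^\top\hat F/T$, the loss is
\[
L(\hat F,F)=\frac1T\|\hat F-FH\|_F^2=\frac1T\|Q\hat F\|_F^2=\frac12\|P_{\hat F}-P_F\|_F^2 .
\]
Note that $\sqrt L$ satisfies the triangle inequality and that $\|H^\top H-I_r\|\le L(\hat F,F)$.

For a matrix $Y$ with $T$ rows, let $\Phi(Y)$ be $\sqrt T$ times the leading $r$ eigenvectors of $YY^\top$. The PCA estimators are $\tilde F=\Phi(X)$ and $\tilde B=X^\top\tilde F/T$. Their residual matrix $\tilde E=X-\tilde F\tilde B^\top$ has columns $\tilde e_j$.

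\subsection{Measuring the network information}
Let $u_1,\dots,u_p$ be orthonormal eigenvectors of the network Laplacian, in decreasing order of the eigenvalues. The Laplacian and Projection penalties of \cite{YHZZ} both have the form
\begin{equation}\label{D}
D^{-1}=\sum_{j=1}^pd_ju_ju_j^\top,\qquad 0<d_1\le\dots\le d_p\le1,
\end{equation}
with deterministic $d_j$, and they lead to $\hat F_D=\Phi(XD^{-1/2})$.

For $1\le k\le k_p=\lfloor\log_2p\rfloor$, let $\Pi_k$ project onto the last $\lfloor p/2^k\rfloor$ eigenvectors. Set $W_k=\Pi_k/(k+1)$, so that $\sum_k\|W_k\|^2\le1$. Define
\begin{equation}\label{delta}
\theta_k=\frac{\tr(W_k\Sigma_2)}{\tr\Sigma_2},\quad V_k=W_k-\theta_kI_p,\quad \Delta_k=\frac{B^\top V_kB}{p},\quad \delta^2=\lambda_r\Big(\sum_k\Delta_k^2\Big).
\end{equation}
We call $\delta$ the \emph{network contrast}. It compares the share of the loadings on the smooth eigenvectors with the corresponding share of the noise. For example, suppose that $\Sigma_2=I_p$ and $B^\top\Pi_1B\succeq0.51B^\top B$. Then $\delta\ge0.005\,\lambda_r(B^\top B/p)$, although the loadings may be spread over all the eigenvectors.

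\section{Adaptive estimation}\label{sec3}
\subsection{Kernel instruments and network contrasts}
For any matrix of instruments $Z$ we have $XZ=FB^\top Z+EZ$. PCA uses $Z=\tilde B$, and its bias arises because $\tilde B-B$ is correlated with $E$. We use two kinds of instruments for which this correlation cancels, exactly or to first order.

The first kind needs no network. Let $\cH=L^2(\R^r,\varpi)$, where $\varpi$ is the standard Gaussian measure. Define $g:\R^r\to\cH$ by $g(b)(\omega)=\cos(\omega^\top b)+\sin(\omega^\top b)$, so that $\langle g(a),g(b)\rangle=e^{-\|a-b\|^2/2}$. Both $g$ and its derivative $\nabla g(b):\R^r\to\cH$ are bounded and Lipschitz. Let $\hat w_j=\|\tilde e_j\|^2/\|\tilde E\|_F^2$, with $\hat w_j=1/p$ if $\tilde E=0$. Given a preliminary loading matrix $B'$ with rows $b_j'$, put
\begin{equation}\label{Z}
\hat J=\sum_j\hat w_j\nabla g(b'_j),\qquad z_j=g(b_j')-\hat Jb_j',\qquad Y_0(B')=\frac{XZ}{p\sqrt T},
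\end{equation}
where $Z$ has rows $z_j$. The map $b\mapsto g(b)-\hat Jb$ has weighted average derivative zero, which removes the first-order bias. We write $Y_0=Y_0(\tilde B)$.

The second kind uses the network. The matrix $EV_kE^\top$ has mean zero whatever $\Sigma_1$ is, but $\theta_k$ must be estimated. Let $R_X$ be the $p\times T$ matrix of right singular vectors of $X$, and put
\[
\hat\theta_k=\lambda_{\lceil T/2\rceil}(R_X^\top W_kR_X),\qquad Y_k=\frac{X(W_k-\hat\theta_kI_p)X^\top}{pT}\quad(1\le k\le k_p).
\]
We take a median eigenvalue because the factors can displace only $r$ eigenvalues at either end of the spectrum.

\subsection{The estimators and their computation}
Our main estimator weights each block by the inverse of its noise level:
\begin{equation}\label{est}
\hat F=\begin{cases}\tilde F,&p\le T^2,\\ \Phi(Y_0),&T^2<p\le T^3,\\ \Phi\big([T^{3/2}Y_0,\sqrt p\,Y_1,\dots,\sqrt p\,Y_{k_p}]\big),&p>T^3.\end{cases}
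\end{equation}
No integration is needed, because only $ZZ^\top$ enters. With $\mathsf k_{ij}=e^{-\|b_i'-b_j'\|^2/2}$,
\[
(ZZ^\top)_{ij}=\mathsf k_{ij}-b_i'^\top\mathsf c_j-b_j'^\top\mathsf c_i+b_i'^\top\Omega b_j',
\]
where $\mathsf c_j=\sum_l\hat w_l\mathsf k_{lj}(b_j'-b_l')$ and $\Omega=\sum_{l,n}\hat w_l\hat w_n\mathsf k_{ln}\{I_r-(b_l'-b_n')(b_l'-b_n')^\top\}$.

For Gaussian errors we also consider an iterated estimator $\check F$. If $p\le T^3$, let $\check F=\hat F$. Otherwise put $\hat\Sigma=XX^\top/p$, start from $F_0=\Phi(Y_0)$, and repeat
\begin{equation}\label{iter}
B_l=X^\top\hat\Sigma^{-1}F_l(F_l^\top\hat\Sigma^{-1}F_l)^{-1},\qquad F_{l+1}=\Phi(Y_0(B_l)).
\end{equation}
We set $\check F=F_{\lceil\log_2p\rceil}$. This estimator does not use the network.

\section{Theoretical results}\label{sec4}
\subsection{Assumptions}
Let $M\ge1$ be a fixed constant, which the estimators do not need to know.
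\begin{description}
\item[Assumption A] The number $r$ is fixed and known, $p\to\infty$, and $T\ge2r+1$ may be bounded or not. The network is deterministic.
\item[Assumption B] $F^\top F=TI_r$, and $F$ is deterministic or independent of $E$.
\item[Assumption C] $B$ is deterministic, $\max_j\|b_j\|\le M$, and $\lambda_r(B^\top B/p)\ge1/M$.
\item[Assumption D] $E=P_1\mathcal EP_2$ for deterministic square matrices $P_1,P_2$. The spectra of $\Sigma_1=P_1P_1^\top$ and $\Sigma_2=P_2^\top P_2$ lie in $[1/M,M]$. The columns $\epsilon_j$ of $\mathcal E$ are independent, with mean zero, covariance $I_T$, and $\E(a^\top\epsilon_j)^4\le M\|a\|^4$ for all $a\in\R^T$.
\end{description}
After enlarging $M$, these conditions follow from Assumptions A--D of \cite{YHZZ}, which also require bounded loadings. That paper takes all entries of $\mathcal E$ to be independent. We only ask that the entries within a column be uncorrelated, which allows conditional heteroskedasticity. We need no distinct eigenvalues and no further conditions on $F$. All $O_p$ statements hold along arbitrary sequences of such models, and hence uniformly for fixed $r$ and $M$.

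\subsection{Consistency}
\begin{theorem}\label{thm1}
Under Assumptions A--D, the estimator \eqref{est} satisfies
\[
\frac1T\|\hat F-FH\|_F^2=O_p\Big(\frac1p+\frac1{T^3+p\delta^2}\Big).
\]
\end{theorem}
The rate is $1/p$ for every network when $p\lesssim T^3$, whereas PCA needs $p\lesssim T^2$. For larger $p$, the network helps as soon as $\delta^2\gg T^3/p$. If $\delta\ge c$, the rate is $1/p$ even for fixed $T$.

The next corollary compares the result with all three bounds in Theorem 4.1 of \cite{YHZZ}. The condition in part (i) is implied by Assumption E of that paper.
\begin{corollary}\label{cor}
Suppose that Assumptions A--D hold, $p\gtrsim T$, and $D$ has the form \eqref{D}.
\begin{enumerate}
\item[(i)] If $\lambda_r(B^\top D^{-1}B/p)\ge c_E>0$, there is $\eta=\eta(M,c_E)>0$ such that
\[
\frac1T\|\hat F-FH\|_F^2=O_p\Big(\frac1p+\frac{\mathbf 1\{\tr(D^{-2})>\eta p\}}{T^3}\Big)=O_p\Big(\frac1p+\frac{\tr(D^{-2})}{pT^3}\Big).
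\]
\item[(ii)] Let $\hat B=D^{-1}X^\top\hat F/T$ and $h(D)=p^{-1}\|(D^{-1}-I_p)B\|_F^2+\tr(D^{-2})/(pT)$. With or without the condition in (i),
\[
\frac1p\|\hat B-BH\|_F^2=O_p(h(D)),\qquad \frac1{pT}\|\hat F\hat B^\top-FB^\top\|_F^2=O_p\Big(h(D)+\frac1p\Big).
\]
\end{enumerate}
\end{corollary}
So, as $T\to\infty$, the score bound is strictly improved whenever the second term of \eqref{old} dominates, and the other two bounds are retained. A sharper analysis of the penalized estimator could not give this improvement, as the following proposition shows. It includes PCA as the case $D=I_p$.
\begin{proposition}\label{prop}
Suppose that Assumptions A--D hold, $\|Q\Sigma_1P_F\|\ge c$, $\tr(D^{-1})\ge cp$ and $p/T^2\to\infty$. Then there is $c'>0$ such that $L(\hat F_D,F)\ge c'T^{-2}$ with probability tending to one.
\end{proposition}

For Gaussian errors the second term can be removed in all cases.
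\begin{theorem}\label{thm2}
Suppose that Assumptions A--D hold, $\mathcal E$ is Gaussian and $T\to\infty$. Then $L(\check F,F)=O_p(1/p)$.
\end{theorem}

\subsection{Minimax optimality}
Given $p$, $T$ and a network, let $\mathcal P(\delta_*)$ consist of the models with deterministic $F$ that satisfy Assumptions B--D and have $\delta\ge\delta_*$.
\begin{theorem}\label{thm3}
There are positive constants $M_0,p_0,\delta_0,c$, depending only on $r$, with the following property. For $M\ge M_0$, $p\ge p_0$, $T\ge2r+1$, $0\le\delta_*\le\delta_0$ and every network on $p$ nodes,
\[
\inf_{\bar F}\sup_{\mathcal P(\delta_*)}\Pr\Big\{L(\bar F,F)\ge c\Big(\frac1p+\frac1{T^3+p\delta_*^2}\Big)\Big\}\ge\frac1{16},
\]
where the infimum is over all estimators. The lower bound $c/p$ holds already for independent standard Gaussian errors.
\end{theorem}
Hence $\hat F$ is rate optimal over $\mathcal P(\delta_*)$ without knowledge of $\delta_*$, and $\check F$ is rate optimal for Gaussian errors.

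\section{Conclusions and discussions}\label{sec5}
With bounded loadings and separable errors, the $T^{-2}$ term in the score error can be reduced. The optimal rate under Assumptions A--D is $p^{-1}+(T^3+p\delta^2)^{-1}$, and it is $p^{-1}$ for Gaussian errors with $T\to\infty$. The proof of Theorem \ref{thm1} uses only that the $W_k$ are deterministic and symmetric with $\sum_k\|W_k\|^2\le1$. It therefore applies to several networks at once.

Two limitations should be stated. First, the errors used to prove the $T^3$ term of Theorem \ref{thm3} have uncorrelated but dependent innovations. For independent non-Gaussian innovations, as in \cite{YHZZ}, we prove the upper bound but do not know whether it is optimal when $p\gg T^3$ and $\delta\to0$.

Second, the gain without a network relies on bounded loadings being non-Gaussian. If $r=1$, $\Sigma_2=I_p$, the errors are Gaussian and the loadings are drawn from $N(0,1)$, the law of $X$ depends only on $FF^\top+\Sigma_1$. A change in $F$ of norm $cT^{-1/2}$ can then be absorbed by $\Sigma_1$, so the loss $T^{-2}$ is unavoidable. Our constants may accordingly be large when the loadings are close to Gaussian. The results concern rates, and we have not studied finite-sample performance.

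\appendix
\section*{Appendix}
Section \ref{appA} proves the results of Section 4.2, and Section \ref{appB} proves Theorem \ref{thm3}. We condition on $F$ throughout. In proving an $O_p$ bound we may pass to subsequences, so any given deterministic sequence may be assumed either bounded or divergent.

\section{Proofs of the Convergence Rates}\label{appA}
\begin{lemma}\label{mom}
For deterministic $a,a'\in\R^T$, $v\in\R^p$ and $N\in\R^{p\times p}$,
\[
\E(a^\top Ev)^4\le C\|a\|^4\|v\|^4,\qquad \E\big[a^\top\{ENE^\top-\tr(N\Sigma_2)\Sigma_1\}a'\big]^2\le C\|a\|^2\|a'\|^2\|N\|_F^2 .
\]
Consequently $\E\|e_j\|^4\le CT^2$, $\E\|A_1^\top EA_2\|_F^2\le C\|A_1\|_F^2\|A_2\|_F^2$ for deterministic $A_1,A_2$, and
\begin{equation}\label{gram}
\|EE^\top-\tr(\Sigma_2)\Sigma_1\|_F=O_p(T\sqrt p),\qquad \|E\|_F^2=\tr\Sigma_1\tr\Sigma_2+O_p(T\sqrt p).
\end{equation}
\end{lemma}
\begin{proof}
Take unit $a,a'$. The pairs $(\alpha_j,\alpha_j')=(a^\top P_1\epsilon_j,a'^\top P_1\epsilon_j)$ are independent and centred, with bounded fourth moments. The first bound follows by expanding the fourth power of $\sum_j(P_2v)_j\alpha_j$. With $N'=P_2NP_2^\top$, we have $a^\top ENE^\top a'=\sum_{i,j}N'_{ij}\alpha_i\alpha_j'$. Its mean is $\tr(N\Sigma_2)a^\top\Sigma_1a'$. Terms with different index sets $\{i,j\}$ are uncorrelated, so its variance is at most $C\|N'\|_F^2$. The consequences follow by summing over entries and using Minkowski's inequality.
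\end{proof}

\begin{lemma}\label{pert}
If $\sigma_r(Y)>0$, then $L(\Phi(Y),F)\le r\|QY\|^2/\sigma_r^2(Y)$. For every $F'$ with $F'^\top F'=TI_r$, there is an orthogonal $O$ such that $\|F'O-F\|_F^2\le2TL(F',F)$.
\end{lemma}
\begin{proof}
The $k$-th left singular vector of $Y$ is $Yv_k/\sigma_k(Y)$ for a unit vector $v_k$, which gives the first claim. For the second, choose $O$ so that $H'=F^\top F'O/T$ is symmetric and $0\preceq H'\preceq I_r$. Then $\|F'O-F\|_F^2/T=2\tr(I_r-H')\le2\tr(I_r-H'^2)=2L(F',F)$.
\end{proof}
The Gram matrix $ZZ^\top$ is unchanged when $B'$ is replaced by $B'O$. We may therefore rotate $\tilde F$ and each $F_l$ as in Lemma \ref{pert}, and we do so below. Put $\Xi=E^\top F/T$.

\begin{lemma}\label{pca}
We have $\|QXX^\top\|=O_p(p+T\sqrt p)$ and $L(\tilde F,F)=O_p(p^{-1}+T^{-2})$. If $p>T^2$, then $\|E\|=O_p(\sqrt p)$, $\|X\|=O_p(\sqrt{pT})$, and
\[
\|\Xi\|_4=O_p(p^{1/4}T^{-1/2}),\qquad \|\tilde B-B-\Xi\|_F=O_p(\sqrt p/T),\qquad\|\tilde E-E\|_F=O_p(\sqrt p).
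\]
\end{lemma}
\begin{proof}
The first claim follows from $QXX^\top=QEBF^\top+QEE^\top$ and Lemma \ref{mom}. Next,
\[
T^{-2}F^\top XX^\top F=(B+\Xi)^\top(B+\Xi)\succeq B^\top B+B^\top\Xi+\Xi^\top B,
\]
and $\|B^\top\Xi\|=O_p(\sqrt{p/T})$. So $\lambda_r(XX^\top)\ge pT/(2M)$ with probability tending to one. Lemma \ref{pert} with $Y=XX^\top$ gives the loss bound.

Let $p>T^2$. Lemma \ref{mom} gives the bounds on $E$, $X$ and $\Xi$, and Lemma \ref{pert} gives $\|\tilde F-F\|_F=O_p(T^{-1/2})$. The last two bounds follow from $\tilde B-B-\Xi=X^\top(\tilde F-F)/T$ and $\tilde E-E=(F-\tilde F)B^\top+\tilde F(B-\tilde B)^\top$, using $\|\Xi\|_F\le p^{1/4}\|\Xi\|_4$.
\end{proof}

Define $w_j=(\Sigma_2)_{jj}/\tr\Sigma_2$ and $J=\sum_jw_j\nabla g(b_j)$. Let $Z^0$ have rows $g(b_j)-Jb_j$. The next lemma shows that removing the linear part of $g$ leaves some signal.

\begin{lemma}\label{stein}
There is $c_0=c_0(r,M)>0$ such that $\sigma_r(B^\top Z^0/p)\ge c_0$.
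\end{lemma}
\begin{proof}
Consider triples $(a,\mu,\nu)$ in which $a\in\R^r$ is a unit vector and $\mu,\nu$ are probability measures on $\{\|b\|\le M\}$, with $\nu\ge\mu/M^2$ and $\int(a^\top b)^2d\mu\ge1/M$. They form a compact set under weak convergence. On this set the map
\[
\mathcal S(a,\mu,\nu)=\int(a^\top b)g(b)\,d\mu-\Big(\int\nabla g\,d\nu\Big)\int bb^\top a\,d\mu\in\cH
\]
is continuous. If $\mu$ and $\nu$ put masses $1/p$ and $w_j$ at $b_j$, the triple belongs to the set and $\mathcal S=a^\top B^\top Z^0/p$. It thus suffices to show that $\mathcal S$ never vanishes.

Suppose that $\mathcal S=0$. Then its even and odd parts in $\omega$ vanish everywhere, so the same identity holds with $e^{i\omega^\top b}$ in place of $g(b)(\omega)$. Take $\omega$ proportional to $a$ and write $y=a^\top b$. Analytic continuation gives
\[
\int ye^{ty}d\mu=t\int y^2d\mu\int e^{ty}d\nu\qquad(t>0).
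\]
The left side is at most $M\int e^{ty}d\mu$, and the right side is at least $tM^{-3}\int e^{ty}d\mu$. This is impossible for $t>M^4$.
\end{proof}

For $\Gamma\in\R^{p\times r}$ with rows $\gamma_j$, let $\mathcal N(\Gamma)$ have rows $\{\nabla g(b_j)-J\}\gamma_j$. Evaluated at $\omega$, it equals $\sum_{k\le r}N_k(\omega)\Gamma_{\cdot k}$. Here $N_k(\omega)$ is diagonal, with $j$-th entry $\partial_kg(b_j)(\omega)-\sum_lw_l\partial_kg(b_l)(\omega)$. Hence
\begin{equation}\label{trace}
\tr\{N_k(\omega)\Sigma_2\}=0,\qquad\int\|N_k(\omega)\|_F^2\,d\varpi\le Cp .
\end{equation}
We write $g(B')$ for the matrix with rows $g(b'_j)$.

\begin{lemma}\label{expand}
Let $p>T^2$ and $T\to\infty$. There is a random variable $\mathcal C=O_p(1)$ such that, with probability tending to one and simultaneously for all $B'$,
\begin{equation}\label{sig}
\|\hat J-J\|\le\mathcal C\varrho,\qquad\sigma_r(Y_0(B'))\ge c_0-\mathcal C\varrho,\qquad \varrho=T^{-1/2}+p^{-1/2}\|B'-B\|_F .
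\end{equation}
Moreover, for any decomposition $B'=B^\circ+\Gamma+R_1$,
\begin{equation}\label{taylor}
\begin{split}
Z&=g(B^\circ)-B^\circ\hat J^\top+\mathcal N(\Gamma)+R,\\
\|R\|_F&\le C\|R_1\|_F+C\big(\|B^\circ-B\|_4+\|\Gamma\|_4+p^{1/4}\|\hat J-J\|\big)\|\Gamma\|_4 .
\end{split}
\end{equation}
\end{lemma}
\begin{proof}
The operator $\|\tilde E\|_F^2(\hat J-J)$ equals
\[
\sum_j(\|\tilde e_j\|^2-\|e_j\|^2)\{\nabla g(b_j')-J\}+\sum_j\|e_j\|^2\{\nabla g(b_j')-\nabla g(b_j)\}+\sum_j\|e_j\|^2\{\nabla g(b_j)-J\}.
\]
The first sum has norm at most $C\|\tilde E-E\|_F(\|\tilde E\|_F+\|E\|_F)=O_p(p\sqrt T)$. The second has norm at most $C(\sum_j\|e_j\|^4)^{1/2}\|B'-B\|_F=O_p(T\sqrt p)\|B'-B\|_F$. The third has components $\tr\{EN_k(\omega)E^\top\}$, so it is $O_p(T\sqrt p)$ by \eqref{trace} and Lemma \ref{mom}. Also $\|\tilde E\|_F^2\ge cpT$ with probability tending to one, by \eqref{gram} and Lemma \ref{pca}. This proves the bound on $\hat J-J$.

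Next, $\sigma_r(Y_0(B'))\ge\sigma_r(F^\top Y_0(B')/\sqrt T)$ and $F^\top Y_0(B')/\sqrt T=(B+\Xi)^\top Z/p$. Since $\|\hat J\|\le C$,
\[
\|Z-Z^0\|_F\le C\|B'-B\|_F+C\sqrt p\,\|\hat J-J\|.
\]
Together with $\|Z^0\|_F\le C\sqrt p$, $\|\Xi\|_F=O_p(\sqrt{p/T})$ and Lemma \ref{stein}, this proves \eqref{sig}.

Finally, if $r_j$ is the $j$-th row of $R_1$, the $j$-th row of $R$ is
\[
\{g(b_j')-g(b_j^\circ+\gamma_j)-\hat Jr_j\}+\{g(b_j^\circ+\gamma_j)-g(b_j^\circ)-\nabla g(b_j)\gamma_j\}-(\hat J-J)\gamma_j .
\]
Its norm is at most $C\|r_j\|+C(\|b_j^\circ-b_j\|+\|\gamma_j\|+\|\hat J-J\|)\|\gamma_j\|$. The Cauchy--Schwarz inequality gives \eqref{taylor}.
\end{proof}

\begin{lemma}\label{kernel}
If $p>T^2$, then $\|QY_0\|=O_p(p^{-1/2}+T^{-3/2})$ and $\sigma_r(Y_0)\ge c_0-O_p(T^{-1/2})$.
\end{lemma}
\begin{proof}
If $T$ is bounded, both claims are trivial because $\|Z\|_F=O_p(\sqrt p)$ and hence $\|Y_0\|=O_p(1)$. Let $T\to\infty$. Apply Lemma \ref{expand} with $B'=\tilde B$, $B^\circ=B$ and $\Gamma=\Xi$. By Lemma \ref{pca}, $\varrho=O_p(T^{-1/2})$, which gives the second claim, and $\|R\|_F=O_p(\sqrt p/T)$.

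For the first claim, note that $QXZ=QEZ$. We have $\|ER\|_F=O_p(p/T)$, and Lemma \ref{mom} gives $\|Eg(B)\|_F+\|EB\|_F=O_p(\sqrt{pT})$. At $\omega$, the remaining term $E\mathcal N(\Xi)$ equals $T^{-1}\sum_kEN_k(\omega)E^\top F_{\cdot k}$. So $\E\|E\mathcal N(\Xi)\|_F^2\le Cp$ by \eqref{trace} and Lemma \ref{mom}. Dividing these bounds by $p\sqrt T$ completes the proof.
\end{proof}

\begin{lemma}\label{net}
If $p>T^3$, then $Y_+=[Y_1,\dots,Y_{k_p}]$ satisfies $\|QY_+\|=O_p(p^{-1/2})$ and $\sigma_r(Y_+)\ge\delta-O_p(T/\sqrt p)$.
\end{lemma}
\begin{proof}
Since $T/\sqrt p\to0$, \eqref{gram} gives $\lambda_T(EE^\top)\ge cp$ with probability tending to one. On this event, $\{X^\top a:F^\top a=0\}=\{E^\top a:F^\top a=0\}$ is a $(T-r)$-dimensional subspace of the column space of $R_X$. On this subspace the Rayleigh quotient of $W_k$ is within $\|EV_kE^\top\|/(cp)$ of $\theta_k$. By the Courant--Fischer theorem, so are the eigenvalues of $R_X^\top W_kR_X$ with indices from $r+1$ to $T-r$. These include $\hat\theta_k$. As $\tr(V_k\Sigma_2)=0$ and $\sum_k\|V_k\|^2\le4$, Lemma \ref{mom} yields
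\[
\sum_k(\hat\theta_k-\theta_k)^2=O_p(T^2/p).
\]
Now write
\[
Y_k=\frac{F\Delta_kF^\top}T+U_k-(\hat\theta_k-\theta_k)\frac{XX^\top}{pT},\qquad U_k=\frac{FB^\top V_kE^\top+EV_kBF^\top+EV_kE^\top}{pT}.
\]
Lemma \ref{mom} gives $\sum_k\E\|U_k\|_F^2\le C/p$. Since $QF=0$ and $\|QXX^\top\|/(pT)=O_p(1/T)$, we obtain $\sum_k\|QY_k\|^2=O_p(1/p)$. The matrix with blocks $F\Delta_kF^\top/T$ has $r$-th singular value $\delta$, and $\|XX^\top\|/(pT)=O_p(1)$. Weyl's inequality gives the second claim.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm1}]
If $p\le T^2$, use Lemma \ref{pca}. If $T^2<p\le T^3$, then $T\to\infty$, and Lemmas \ref{pert} and \ref{kernel} give $L=O_p(1/p)$.

If $p>T^3$, let $Y=[T^{3/2}Y_0,\sqrt p\,Y_+]$ and $s^2=T^3+p\delta^2$. By Lemmas \ref{kernel} and \ref{net},
\[
\|QY\|=O_p(1),\qquad\sigma_r(Y)\ge\max\{c_0T^{3/2},\sqrt p\,\delta\}-O_p(T)\ge cs-O_p(s^{2/3}).
\]
If $s\to\infty$, Lemma \ref{pert} gives $L=O_p(s^{-2})$. If $s$ is bounded, the same holds because $L\le r$.
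\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor}]
(i) It suffices to show that $\tr(D^{-2})\le\eta p$ implies $\delta\ge c$. For $j\le p-\lfloor p/2^k\rfloor$, more than $p/2^k$ of the $d_i$ are at least $d_j$, so $d_j^2\le2^k\eta$. Thus $D^{-1}\preceq\Pi_k+(2^k\eta)^{1/2}I_p$. We also have $(k+1)\theta_k\le M^22^{-k}$ and $\|B^\top B/p\|\le M^2$. Therefore
\[
(k+1)\Delta_k\succeq\{c_E-M^2(2^k\eta)^{1/2}-M^42^{-k}\}I_r .
\]
Choose first a constant $k$ and then $\eta$ so that the right side is at least $(c_E/2)I_r$. Then $\delta\ge c_E/(2k+2)$ for all large $p$.

(ii) Since $\hat F=FH+Q\hat F$,
\[
\hat B-BH=(D^{-1}-I_p)BH+D^{-1}\Xi H+D^{-1}E^\top Q\hat F/T .
\]
Here $\|H\|\le1$ and $\|Q\hat F\|_F^2=O_p(T/p+T^{-2})=O_p(1)$. By Lemma \ref{mom}, $\E\|D^{-1}\Xi\|_F^2\le C\tr(D^{-2})/T$ and $\E\|ED^{-1}\|_F^2\le CT\tr(D^{-2})$. This proves the first bound.

The identity $\hat F\hat B^\top-FB^\top=\hat F(\hat B-BH)^\top-(I_T-P_{\hat F})FB^\top$ bounds the second error by $O_p(h(D))+2M^2L(\hat F,F)$. Fix a small $\eta'>0$. If $h(D)\ge\eta'/T$, then $L=O_p(p^{-1}+T^{-3})=O_p(p^{-1}+h(D))$. Otherwise $\tr(D^{-2})\le\eta'p$ and $\|B^\top(D^{-1}-I_p)B/p\|\le M\sqrt{\eta'}$. Part (i) with $c_E=1/(2M)$ then gives $L=O_p(1/p)$.
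\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop}]
By Lemma \ref{mom},
\[
S:=\frac{XD^{-1}X^\top}{pT}=\frac{FB^\top D^{-1}BF^\top}{pT}+\frac{\tr(D^{-1}\Sigma_2)}{pT}\Sigma_1+U,\qquad\|U\|_F=O_p(p^{-1/2}).
\]
So $\|S\|\le C$ and $\|QSP_F\|\ge c/T$ with probability tending to one. Since $(I_T-P_{\hat F_D})SP_{\hat F_D}=0$, we have $\|QSP_F\|\le2\|S\|\|P_{\hat F_D}-P_F\|$, and the claim follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm2}]
By Theorem \ref{thm1} we may assume $p>T^3$. The matrix $\hat\Sigma$ is almost surely invertible. Put
\[
A_*=\Sigma_1^{-1}F(F^\top\Sigma_1^{-1}F)^{-1},\qquad B^*=X^\top A_*=B+E^\top A_* .
\]
Then $\|A_*\|\le CT^{-1/2}$ and $Q\Sigma_1A_*=0$. By Gaussianity, $QE$ is independent of $B^*$.

Fix $\eta>0$. For large $p$ there is an event of probability at least $1-\eta$ on which the bounds of Lemmas \ref{pca}, \ref{expand} and \ref{kernel} hold with a constant $C=C(\eta)$, and on which, for all $A\in\R^{T\times r}$,
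\begin{gather}
\|QEB^*\|_F+\|QEg(B^*)\|_F\le C\sqrt{pT},\quad\|B^*-B\|_4\le Cp^{1/4}T^{-1/2},\quad\lambda_T(EE^\top)\ge p/C,\label{g1}\\
\|E\mathcal N(E^\top A)\|_F\le CT\sqrt p\,\|A\|,\qquad\|E^\top A\|_4\le Cp^{1/4}\|A\|.\label{g2}
\end{gather}
Indeed, \eqref{g1} follows from the independence and Lemma \ref{mom}. The first part of \eqref{g2} follows from $\E\int\|EN_k(\omega)E^\top\|_F^2\,d\varpi\le CT^2p$. For the second part, let $a\in\R^T$ be a unit vector. Then $\|E^\top a\|_4$ has mean at most $Cp^{1/4}$ and is a $C$-Lipschitz function of $\mathcal E$. Gaussian concentration and a $1/2$-net of size $5^T$ bound its supremum over $a$ by $O_p(p^{1/4}+\sqrt T)=O_p(p^{1/4})$.

The rest of the proof is deterministic on this event. Let $\varepsilon_l=\{2TL(F_l,F)\}^{1/2}+(T/p)^{1/2}$. Lemmas \ref{pert} and \ref{kernel} give $\varepsilon_0\le C/T$. Suppose that $\varepsilon_l\le T^{-1/2}$. Write
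\[
\Lambda=(F_l^\top\hat\Sigma^{-1}F_l)^{-1},\quad A=\hat\Sigma^{-1}F_l\Lambda,\quad K=F^\top A,\quad A_\perp=A-A_*K .
\]
Then $\|\Lambda\|\le\|\hat\Sigma\|/T\le C$, $A_\perp=QA_\perp$ and $B_l=B^*K+E^\top A_\perp$. Multiplying $\hat\Sigma A=F_l\Lambda$ by $Q$ gives
\[
p^{-1}QEB^*K+p^{-1}QEE^\top QA_\perp=QF_l\Lambda .
\]
So $\|A_\perp\|\le C\varepsilon_l(1+\|K\|)$ by \eqref{g1}. Since $F_l^\top A=I_r$,
\[
\|K-I_r\|=\|(F-F_l)^\top A\|\le\varepsilon_l(\|A_\perp\|+CT^{-1/2}\|K\|)\le C\varepsilon_lT^{-1/2}(1+\|K\|).
\]
For large $T$ it follows that $\|K\|\le2$, $\|A_\perp\|\le C\varepsilon_l$ and $\|K-I_r\|\le C\varepsilon_lT^{-1/2}$.

Apply Lemma \ref{expand} with $B'=B_l$, $B^\circ=B^*$, $\Gamma=E^\top A_\perp$ and $R_1=B^*(K-I_r)$. By \eqref{g1} and \eqref{g2}, $\varrho\le CT^{-1/2}$ and $\|R\|_F\le C\varepsilon_l\sqrt{p/T}$. Hence $\sigma_r(Y_0(B_l))\ge c_0/2$ and
\[
\|QEZ\|_F\le C(\sqrt{pT}+T\sqrt p\,\varepsilon_l+pT^{-1/2}\varepsilon_l).
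\]
As $T\sqrt p\le pT^{-1/2}$, Lemma \ref{pert} gives
\[
\varepsilon_{l+1}\le C(T/p)^{1/2}+CT^{-1/2}\varepsilon_l,
\]
with $C$ independent of $l$. For large $T$ the right side is at most $T^{-1/2}$, so the induction continues, and $CT^{-1/2}\le1/2$. Thus $\varepsilon_l\le2C(T/p)^{1/2}+2^{-l}$ for all $l$. Taking $l=\lceil\log_2p\rceil$ gives $L(\check F,F)\le C/p$.
\end{proof}

\section{Proof of the Lower Bound}\label{appB}
We first construct models that are indistinguishable when the loadings are independent and uniform. We then perturb the law of the loadings just enough to produce the required network contrast.

Take $P_2=I_p$ and $n=T-r\ge\max(2,T/2)$. For a unit vector $v\in\R^n$ and $0<\beta^2\le T/2$, put $\lambda=(T-\beta^2)^{1/2}\ge1$. Let $F_v$ have first column $(\lambda,\beta v^\top,0)^\top$, and let its other columns be $\sqrt T$ times the last $r-1$ coordinate vectors. Then $F_v^\top F_v=TI_r$. We denote the first $n+1$ coordinates of a column of $X$ by $x=(s,y)\in\R\times\R^n$. Let $\phi$ and $\phi_n$ be the standard Gaussian densities on $\R$ and $\R^n$.

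\begin{lemma}\label{hard}
There are absolute constants $c_1,C$ such that, for $\beta\le c_1/T$, there are densities $q_v(x\mid b)$, $b\in[-1,1]$, with the following properties.
\begin{enumerate}
\item[(a)] The mean is $b(\lambda,\beta v^\top)^\top$. The covariance does not depend on $b$ and has spectrum in $[1/2,3/2]$. Every centred unit linear form has fourth moment at most $C$.
\item[(b)] The mixture $q(x)=\frac12\int_{-1}^1q_v(x\mid b)\,db$ does not depend on $v$.
\item[(c)] Let $\varphi_1(b)=b$, $\varphi_2(b)=b^2-\frac13$ and $\mu_{i,v}(x)=\int_{-1}^1\varphi_i(b)q_v(x\mid b)\,db/\{2q(x)\}$. Along a smooth path of unit vectors $v$, the derivatives satisfy $\int\dot\mu_{i,v}\,q=0$ and $\int\dot\mu_{i,v}^2\,q\le C\beta^2\|\dot v\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a smooth, even, compactly supported probability density $\psi$. Write $\xi=s-\lambda b$ and $G(b)=(b-b^3)/6$. Define
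\begin{align*}
\Psi_1(b,s)&=\tfrac12(b^2-1)\psi(\xi)-\lambda G(b)\psi'(\xi),&\chi_1(y)&=\sqrt e\sin(v^\top y),\\
\Psi_2(b,s)&=-2G(b)\psi(\xi),&\chi_2(y)&=1-\sqrt e\cos(v^\top y).
\end{align*}
With $\partial_b$ taken at fixed $s$, set
\[
q_v(s,y\mid b)=\phi_n(y)\{\phi(\xi)+\beta\chi_1(y)\,\partial_b\Psi_1(b,s)+\beta^2\chi_2(y)\,\partial_b\Psi_2(b,s)\}.
\]
Since $|\partial_b\Psi_i|\le C\lambda^2\phi(\xi)$ and $\beta\lambda^2\le c_1$, the ratio of $q_v$ to $\phi(\xi)\phi_n(y)$ lies in $[1/2,3/2]$ when $c_1$ is small.

Under $\phi_n$, the integrals of $\chi_1$ against $1,y,yy^\top$ are $0,v,0$, and those of $\chi_2$ are $0,0,vv^\top$. Moreover,
\[
\int\Psi_1\,ds=\frac{b^2-1}2,\qquad\int s\Psi_1\,ds=\frac{\lambda(b^3-b)}3,\qquad\int\Psi_2\,ds=\frac{b^3-b}3 .
\]
Differentiating in $b$ shows that $q_v$ is a density under which $s\sim N(\lambda b,1)$ and
\[
\E y=\beta bv,\qquad\E(sy)=\lambda\beta(b^2-\tfrac13)v,\qquad\E(yy^\top)=I_n+\beta^2(b^2-\tfrac13)vv^\top .
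\]
Hence $\operatorname{cov}(s,y)=-\lambda\beta v/3$ and $\operatorname{cov}(y)=I_n-\beta^2vv^\top/3$. Together with the bound on the density ratio, this proves (a).

Both $\Psi_i$ vanish at $b=\pm1$. So $q(x)=\frac12\phi_n(y)\int_{-1}^1\phi(\xi)\,db$, which proves (b).

For (c), note that $\Psi_1=\partial_b\{G\psi(\xi)\}+(b^2-\frac23)\psi(\xi)$ and $G(\pm1)=0$. Integration by parts over $[-1,1]$ gives
\[
\int\varphi_i\,\partial_b\Psi_1\,db=\int\{\varphi_i''G-\varphi_i'\cdot(b^2-\tfrac23)\}\psi(\xi)\,db,\qquad\int\varphi_i\,\partial_b\Psi_2\,db=2\int\varphi_i'G\psi(\xi)\,db .
\]
Both are bounded in absolute value by $C\int\phi(\xi)\,db$, with no factor $\lambda$. As $|\dot\chi_k|\le\sqrt e\,|\dot v^\top y|$, we get $|\dot\mu_{i,v}|\le C\beta|\dot v^\top y|$. Under $q$ the vector $y$ is standard Gaussian, which gives the second claim. The first follows by differentiating $\int\mu_{i,v}\,q=\frac12\int_{-1}^1\varphi_i\,db=0$.
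\end{proof}

Let $V=V_1=\frac12(\Pi_1-p^{-1}\lfloor p/2\rfloor I_p)$. For every network, $\tr V=0$, $\|V\|\le1/2$ and $\|V\|_F^2\ge p/18$. Its off-diagonal part $V^o$ has norm at most one. For $0<\kappa\le1/2$, define a random vector $\mathsf b\in[-1,1]^p$ as follows. Draw $\zeta\sim N(0,I_p+\kappa V^o)$. Given $\zeta$, draw the coordinates $\mathsf b_j$ independently with densities
\begin{equation}\label{prior}
\tfrac12\{1+\tfrac12\varphi_1(b)\sin\zeta_j+\kappa V_{jj}\varphi_2(b)\},\qquad b\in[-1,1].
\end{equation}
The expression in braces lies in $[1/3,5/3]$. Our prior takes the columns of $B$ to be independent copies of $\mathsf b$.

\begin{lemma}\label{good}
With prior probability at least $1-C/(p\kappa^2)$, we have $\lambda_r(B^\top B/p)\ge1/4$ and $\delta\ge\kappa/3600$. Here $C$ depends only on $r$.
\end{lemma}
\begin{proof}
We have $\E(\mathsf b_j\mid\zeta)=\frac16\sin\zeta_j$ and $\E(\mathsf b_j^2\mid\zeta)=\frac13+\frac4{45}\kappa V_{jj}$. For $i\ne j$, $\E(\sin\zeta_i\sin\zeta_j)=e^{-1}\sinh(\kappa V_{ij})$. Hence $\E\mathsf b=0$, $\E\|\mathsf b\|^2=p/3$ and
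\[
\E(\mathsf b^\top V\mathsf b)=\frac{4\kappa}{45}\sum_jV_{jj}^2+\frac1{36e}\sum_{i\ne j}V_{ij}\sinh(\kappa V_{ij})\ge\frac{\kappa\|V\|_F^2}{100}\ge\frac{\kappa p}{1800}.
\]
Let $N\in\{V,I_p\}$. Given $\zeta$, the coordinates are independent and bounded, so $\operatorname{var}(\mathsf b^\top N\mathsf b\mid\zeta)\le C\{\|N\|_F^2+\|N\E(\mathsf b\mid\zeta)\|^2\}\le Cp$. The conditional mean is a $C\sqrt p$-Lipschitz function of $\zeta$. The Gaussian Poincar\'e inequality therefore gives $\operatorname{var}(\mathsf b^\top N\mathsf b)\le Cp$. The same argument for linear forms gives $\|\E\mathsf b\mathsf b^\top\|\le C$, so $\E(\mathsf b^\top N\mathsf b')^2\le Cp$ for an independent copy $\mathsf b'$.

Thus the mean of $B^\top NB/p$ is a multiple of $I_r$, and each entry has variance at most $C/p$. Chebyshev's inequality and $\delta\ge\lambda_r(\Delta_1)$ complete the proof.
\end{proof}

For $\beta\le c_1/T$, let $\mathbb P_v$ be the law of $X$ generated as follows. Draw $B$ from the prior, and then draw the columns of $X$ independently. In column $j$, the first $n+1$ coordinates $x_j$ have density $q_v(\cdot\mid b_{j1})$. The other coordinates are independent $N(\sqrt Tb_{jk},1)$, $2\le k\le r$. By Lemma \ref{hard}(a), for each fixed $B$ this is a factor model with scores $F_v$ that satisfies Assumption D, provided that $M\ge M_0$.

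\begin{lemma}\label{tv}
The total variation distance satisfies $\mathrm{TV}(\mathbb P_v,\mathbb P_{v'})\le C\sqrt p\,\kappa\beta\|v-v'\|$.
\end{lemma}
\begin{proof}
The last $r-1$ rows of $X$ are independent of the others and their law does not involve $v$, so we ignore them. Let $\zeta$ be the Gaussian vector used for the first column of $B$. By \eqref{prior} and Lemma \ref{hard}(b), given $\zeta$ the $x_j$ are independent with densities $q\ell_j$, where
\[
\ell_j=1+\tfrac12\mu_{1,v}(x_j)\sin\zeta_j+\kappa V_{jj}\mu_{2,v}(x_j)\in[1/3,5/3].
\]
The joint density is $\pi_v=\E_\zeta\prod_jq(x_j)\ell_j$. Differentiate it along a path of unit vectors. In the $j$-th term of the derivative, $\prod_{i\ne j}\ell_i$ does not involve $\zeta_j$. We may therefore replace $\sin\zeta_j$ in $\dot\ell_j$ by $\bar s_j=\E(\sin\zeta_j\mid\zeta_{-j})$. This gives
\[
\dot\pi_v=\E_\zeta\Big\{\Big(\sum_j\eta_j\Big)\prod_iq(x_i)\ell_i\Big\},\qquad\eta_j=\frac{\frac12\bar s_j\dot\mu_{1,v}(x_j)+\kappa V_{jj}\dot\mu_{2,v}(x_j)}{\ell_j}.
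\]
By Lemma \ref{hard}(c), given $\zeta$ the $\eta_j$ are independent and centred, with variances at most $C(\bar s_j^2+\kappa^2)\beta^2\|\dot v\|^2$.

The law of $\zeta_j$ given $\zeta_{-j}$ is Gaussian, so $|\bar s_j|\le|\E(\zeta_j\mid\zeta_{-j})|$. Since $\operatorname{cov}(\zeta)\succeq I_p/2$, it follows that $\E\bar s_j^2\le2\kappa^2\sum_{i\ne j}V_{ij}^2\le\kappa^2$. Hence $\int|\dot\pi_v|\le\E|\sum_j\eta_j|\le C\sqrt p\,\kappa\beta\|\dot v\|$. Integrating along a shortest arc from $v$ to $v'$ proves the lemma.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm3}]
Let $v$ be uniform on $\{\pm n^{-1/2}\}^n$, and let $d_H$ denote Hamming distance. We use Assouad's argument \cite[Section 2.7]{Tsy}: if the laws of $X$ at neighbouring vertices are within total variation $1/2$, then testing each coordinate shows that every estimator $\hat v$ has $\E d_H(\hat v,v)\ge n/4$. As $d_H\le n$, this implies $\Pr\{d_H(\hat v,v)\ge n/8\}\ge1/8$.

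For two vertices,
\[
L(F_v,F_{v'})=1-\Big\{1-\frac{2\beta^2d_H(v,v')}{nT}\Big\}^2\ge\frac{2\beta^2d_H(v,v')}{nT}.
\]
Given $\bar F$, choose $\hat v$ to minimize $L(\bar F,F_{\hat v})$. Then $L(\bar F,F_v)\ge L(F_{\hat v},F_v)/4$. So, under the condition on neighbouring laws,
\begin{equation}\label{assouad}
\Pr\{L(\bar F,F_v)\ge\beta^2/(16T)\}\ge1/8 .
\end{equation}

Take $\kappa=C_1(\delta_*+p^{-1/2})$ with $C_1$ large. Then choose $\delta_0$ and $p_0$ so that $\kappa\le1/2$, and take $M_0\ge\max(4,\sqrt r)$. By Lemma \ref{good}, with prior probability at least $15/16$ the matrix $B$ satisfies Assumption C and has $\delta\ge\delta_*$. Set
\[
\beta^2=c_2\min\{T^{-2},T/(p\kappa^2)\}.
\]
Neighbouring vertices are at distance $2/\sqrt n\le(8/T)^{1/2}$. For small $c_2$, Lemma \ref{tv} therefore gives \eqref{assouad} for the laws $\mathbb P_v$. Discarding the exceptional values of $B$ costs probability at most $1/16$. Hence some model in $\mathcal P(\delta_*)$ has
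\[
L(\bar F,F)\ge\frac{c_2}{16}\min\Big\{\frac1{T^3},\frac1{p\kappa^2}\Big\}\ge\frac c{T^3+p\delta_*^2}
\]
with probability at least $1/16$.

For the term $1/p$, fix one non-exceptional $B$, let $E$ have independent standard Gaussian entries, and take $\beta^2=c_3T/p$. The Kullback--Leibler divergence between neighbouring laws is at most $2p\beta^2/n\le4c_3$. For small $c_3$, Pinsker's inequality gives \eqref{assouad}, now with threshold $c_3/(16p)$. The larger of the two thresholds is at least half their sum, which proves the theorem.
\end{proof}

\end{document}
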